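# On occupation times, majority votes and Bayes classification of one-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study rules that classify a curve by the time its graph spends in prescribed regions. We prove that a rule of this kind is strongly Bayes consistent whenever each class is a continuous function plus a one-dimensional diffusion with measurable, locally bounded and locally nondegenerate coefficients. The diffusion coefficients may differ between classes, and all marginal densities may coincide. For a stationary reversible Markov process run at two speeds, we prove that additive scores cannot approximate the class indicator, and that a weighted vote of $M$ one-time voters has error at least a negative power of $M$. For the Ornstein–Uhlenbeck process with speeds in a fixed compact interval, this bound is attained up to a constant factor in the exponent.

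## 1. Introduction.

Llop, Forzani and Fraiman [10] showed that irregular trajectories are an advantage in density estimation. They considered populations of the form

$$X(t)=\mu_j(t)+e_j(t),\qquad t\in T,\quad j=1,\dots,m, \tag{1}$$

and estimated the marginal densities through occupation measures. They then proposed a classification rule in which each instant $t$ votes for the class with the larger estimated density at $X(t)$, and the class preferred for the longer time wins. They recalled that nearest neighbor rules need not be consistent in infinite dimension (Cérou and Guyader [3]), and assessed their own rule by simulation.

We ask whether a vote over time can be Bayes consistent for irregular curves. There is a natural reason to expect that it cannot. Each voter sees one value of the curve and no increment, so the expected result of the vote depends only on the marginal distributions. Two stationary Ornstein–Uhlenbeck processes that differ only in speed have the same marginals, although their Bayes error is zero.

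We prove that the answer is nevertheless positive when the $\mu_j$ are continuous and the $e_j$ are one-dimensional diffusions with measurable, locally bounded and locally nondegenerate coefficients. The voting regions are chosen by minimizing the empirical error. The main observation is that a vote can hand the decision to the instant where the curve rises highest above a fixed barrier. For a suitable irregular barrier, the position of that instant reveals the volatility of the curve.

We also determine the cost. In the Ornstein–Uhlenbeck problem, $M$ weighted voters are worth about $\log M$ observed increments, and $M$ equal voters about $\log\log M$. The lower bounds follow from an inequality comparing three speeds of a reversible Markov process. It also shows that the class indicator is not a limit of additive scores, although it is a limit of thresholded additive scores.

Classification of diffusion paths has been studied by Cadre [2], Denis et al. [4], Ella-Mintsa [6] and Zhao et al. [19], among others. These authors assume a common diffusion coefficient and use the increments of the path in Girsanov's formula. Separation by quadratic variation goes back to Lévy and Baxter [1]; see Torrecilla et al. [18] for classification. Universally consistent rules of other forms exist in separable metric spaces (Hanneke et al. [7]). Our results concern what can be done by adding up opinions on single values. Such sums are the continuously additive models of Müller et al. [13] and McLean et al. [12]. We know of no earlier Bayes consistency result for them in the present setting.

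Section 2 describes what a vote can read from a curve, with an application to Gaussian processes. Section 3 treats diffusions and Section 4 the number of voters. Section 5 contains examples. The proofs are collected in the Appendix.

## 2. Occupation rules for irregular processes.

Let $T=[0,1]$ and let $\lambda$ be Lebesgue measure. Let $(X,Y)$ be a random element of $C(T)\times\{1,\dots,m\}$ with $\pi_j=P(Y=j)>0$. The error of a classifier $g$ is $L(g)=P(g(X)\ne Y)$, and $L^*$ is the Bayes error.

### 2.1. The rules.

For a Borel set $A\subset T\times\mathbb R$ put $O_x(A)=\lambda\{t:(t,x(t))\in A\}$. The *occupation rule* with regions $A_1,\dots,A_m$ is

$$g(x)=\text{the smallest } j \text{ that maximizes } O_x(A_j). \tag{2}$$

This is the rule of [10] with the indicators of the $A_j$ in place of the estimated densities. For two classes, the rule of [10] is itself of the form (2), with $A_1=\{\hat f_1>\hat f_2\}$ and $A_2=\{\hat f_1<\hat f_2\}$.

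Let $\mathcal G_r$ be the set of rules (2) whose regions are unions of half-open dyadic squares of side $2^{-r}$ in $[0,1)\times[-r,r)$. These sets increase with $r$, and we write

$$L_V=\lim_{r\to\infty}\min_{g\in\mathcal G_r}L(g).$$

An *additive score* is a finite sum $S(x)=\sum_i f_i(x(t_i))$ with real Borel functions $f_i$. By Lemma 7 in the Appendix, a rule that maximizes additive scores can be approximated by occupation rules.

### 2.2. What a vote can read.

Let $q_j:T\times\mathbb R\to[0,1]$, $1\le j\le m$, be Borel functions, and abbreviate $q_j(t)=q_j(t,X(t))$. For a set $T_0\subset T$ we use two assumptions.

**H1** The variables $q_j(t)$ and $1\{q_j(t)=q_k(t)\}$ are continuous in probability on $T_0$, for all $j,k$.

**H2** For each $t\in T_0$ there are $t_r\in T_0\setminus\{t\}$ with $t_r\to t$, and numbers $c_r\to0$, such that for every bounded random variable $Z$,
$$E\big[Z\,1\{X(t_r)-X(t)>c_r\}\big]\to E[Z\,q_Y(t)].$$

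H2 is stable convergence in the sense of Rényi [15]. It says that small increments exceed their thresholds with frequency $q_Y(t)$.

**Theorem 1. Reading a local frequency.** *Assume H1 and H2, and let $t_0\in T_0$.*

*(a) For every integer $K\ge1$ and every neighborhood $U$ of $t_0$, there are a set $F\subset T_0\cap U$ of $2^K$ points and nonrandom functions $\varphi,v:F\to\mathbb R$ with the following property. The maximizer $\tau$ of $X-\varphi$ on $F$ is a.s. unique, and*
$$E\big(v(\tau)-q_Y(t_0)\big)^2\le 2/K.$$

*(b) For every $\epsilon>0$ there are additive scores $D_1,\dots,D_m$ such that, with probability at least $1-\epsilon$, for every $k$,*
$$D_Y=D_k\ \text{ if } q_k(t_0)=q_Y(t_0),\qquad D_Y>D_k\ \text{ otherwise.}$$

**Remark 1.** A related phenomenon is known in potential theory. Kaufman and Wu [9] showed that parabolic measure on a boundary of Hölder order $1/2$ can be singular. Here we use the way in which the location of a maximum depends on the law of the curve.

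No Markov property is needed in Theorem 1, as the next result illustrates.

**Theorem 2. Gaussian processes.** *In model (1), let the $\mu_j$ be Lipschitz and the $e_j$ continuous, centered, stationary Gaussian processes. Put $s_j(h)^2=E(e_j(h)-e_j(0))^2$. Suppose that, as $h\downarrow0$, $s_j(h)/h\to\infty$ for every $j$, and $s_j(h)/s_k(h)$ does not tend to $1$ for any $j\ne k$. Then $L_V=0$.*

For instance, this applies to the covariances $\exp(-|\theta_jt|^{\alpha_j})$ with $\theta_j>0$, $0<\alpha_j<2$ and distinct pairs $(\theta_j,\alpha_j)$. All these noises have standard normal marginals.

## 3. Classification of diffusion processes.

We now consider model (1) under the following assumptions. The noises need not be centered or stationary.

**H3** Given $Y=j$, the curve is $\mu_j+e_j$, where $\mu_j$ is continuous and $e_j$ is a weak solution on $T$, with any initial law, of
$$de_j(t)=b_j(t,e_j(t))\,dt+\sigma_j(t,e_j(t))\,dW(t).$$

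**H4** The functions $b_j$ and $\sigma_j>0$ are Borel, and $b_j$, $\sigma_j$ and $1/\sigma_j$ are bounded on compact subsets of $T\times\mathbb R$.

**Theorem 3. Bayes optimality.** *Under H3 and H4, $L_V=L^*$.*

**Remark 2.** Two of the $\sigma_j$ may agree on an arbitrary Borel set and differ elsewhere. The class laws may thus be equivalent, singular, or neither. When the means vanish and all $\sigma_j$ coincide, the result follows from the classical device of removing the stochastic integral from the likelihood by Itô's formula. Theorem 5 shows that approximating posterior probabilities by additive scores cannot work in general.

### 3.1. Selection of the regions.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Take integers $r_n\to\infty$ with $r_n4^{r_n}=o(n)$. Let $g_n$ be the first rule, in a fixed ordering of $\mathcal G_{r_n}$, that makes the fewest errors on this sample. Let $L_n$ be its conditional error probability given the sample.

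**Theorem 4. Strong consistency.** *For every law of $(X,Y)$, $L_n\to L_V$ almost completely. In particular, $L_n\to L^*$ almost completely under H3 and H4, and also under the assumptions of Theorem 2.*

## 4. The number of voters.

In this section the classes differ only in speed.

**H5** The process $e$ is a continuous, stationary, time-homogeneous Markov process with marginal law $\nu$ and transition kernels $R_t$. It is reversible, that is, $\nu(dx)R_t(x,dy)$ is symmetric.

We write $P_\theta$ and $E_\theta$ when $X(t)=e(\theta t)$. A *tent* is a function $\psi(y)=(1-|y-c|/r)_+$, with center $c$ and radius $r>0$.

**Theorem 5. Three speeds inequality.** *Under H5, for every additive score $S$, every tent $\psi$, and all $\theta>0$ and $0<h<1$,*

$$E_\theta\psi(S)\le\Big[E_{\theta(1-h)}\psi(S)\;E_{\theta(1+h)}\psi(S)\Big]^{(1-h^2)/2}. \tag{3}$$

*Consequently, additive scores that converge in probability to a constant at one speed converge to the same constant at every speed.*

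**Remark 3.** An a.s. absolutely convergent integral $\int_T f(t,X(t))\,dt$ is a limit in probability of additive scores. Indeed, after truncating $f$, the average over $N$ independent uniform times has mean square error at most $\|f\|_\infty^2/N$, and some fixed choice of times does as well. So, for classes that differ only in speed, continuously additive models cannot approximate the class indicator.

Now take two equally likely classes with speeds $\theta_1\ne\theta_2$. A *voter* is an indicator $1\{X(t)\in B\}$, with $t\in T$ and $B$ Borel. Given voters $V_i$, a *weighted vote* chooses class 2 exactly when $w_0+\sum_iw_iV_i>0$, where the $w_i$ are real. A *simple majority* chooses class 2 exactly when more than half of the $V_i$ equal 1. Voters may be repeated.

Let $\epsilon_M$ and $\bar\epsilon_M$ be the infimum errors of weighted votes and of simple majorities with at most $M$ voters. Put

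$$\gamma=\frac{(\theta_1-\theta_2)^2}{2\theta_1\theta_2}.$$

**Theorem 6. Rates in the number of voters.** *Let $M\ge2$.*

*(a) Under H5,*
$$\epsilon_M\ge\tfrac1{32}(2M+4)^{-2\gamma},\qquad \bar\epsilon_M\ge\tfrac1{32}(8+4\log_2M)^{-\gamma}.$$

*(b) Let $e$ be the centered Ornstein–Uhlenbeck process with covariance $e^{-|t|}$, and let $\theta_1,\theta_2\in[1/\Theta,\Theta]$. There are $c,C>0$, depending only on $\Theta$, such that*
$$\epsilon_M\le CM^{-c\gamma},\qquad \bar\epsilon_M\le C(\log M)^{-c\gamma}.$$

**Remark 4.** Consider $k$ independent centered normal increments with variance proportional to $\theta_1$ or to $\theta_2$. The Hellinger affinity is $\rho=(1+\gamma/2)^{-k/4}$, so the Bayes error lies between $\rho^2/4$ and $\rho/2$. This is the sense in which $M$ weighted voters are worth about $\log M$ increments.

## 5. Examples.

**Example 1.** The first simulation study in [10] uses the noise $W(t)/\sqrt t$. On any interval $[\delta,1]$ with $\delta>0$, its positive multiples satisfy H3 and H4. Theorem 4 therefore gives consistency on that interval for arbitrary continuous means and arbitrary class-dependent scales.

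**Example 2.** In the setting of Theorem 6(b) the marginal densities coincide. The rule of [10], computed with the true densities, gives a tie for every curve. Convex losses do not help either. An additive score with integrable terms has the same mean in both classes, so by Jensen's inequality it cannot improve on the zero score for any convex margin loss. Nevertheless, $L_n\to0$ almost completely.

**Example 3.** Some assumption on the classes is necessary. Let $h_1,h_2$ be nonzero continuous functions with disjoint supports. Let class 1 consist of $\pm(h_1+h_2)$ and class 2 of $\pm(h_1-h_2)$, the four curves being equally likely. The sum of $O_x(A_2)-O_x(A_1)$ over the two curves of a class is the same for both classes. Hence some curve is misclassified, and $L_V\ge1/4$ while $L^*=0$.

## 6. Conclusions.

A vote over time can be Bayes consistent for the whole nonparametric family H3–H4, even when the marginals carry no information. When the speed of a reversible process is all that distinguishes the classes, voting is necessarily inefficient, and for diffusions quadratic variation remains the practical tool. We have not determined the exact exponent in Theorem 6, nor whether Theorem 3 extends to all continuous real-valued strong Markov processes.

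## Appendix A.

Additive scores $S_1,\dots,S_m$ define the rule that chooses the smallest maximizer of $S_j$. Let $L_S$ be the infimum error of these rules.

**Lemma 7.** $L_V\le L_S$.

**Proof of Lemma 7.** Fix the scores and replace $S_j$ by $S_j-js$. As $s\downarrow0$ the decision converges to the original one, and for all but countably many $s$ ties have probability zero. We may therefore assume that there are no ties. The error is then continuous under convergence of the scores in probability.

Write $S_j=\sum_if_{ji}(X(t_i))$, with the same distinct times for all $j$. By approximation, we may take the $f_{ji}$ bounded and continuous, and then $t_i<1$. After a common affine change we have $0\le f_{ji}\le1$. Put
$$A_j=\bigcup_i\{(t,x):t_i<t<t_i+\delta f_{ji}(x)\}.$$
As $\delta\downarrow0$, bounded convergence gives
$$\delta^{-1}O_X(A_j)=\sum_i\lambda\{u\in(0,1):u<f_{ji}(X(t_i+\delta u))\}\to S_j .$$
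Finally, $|O_X(A)-O_X(A')|\le O_X(A\triangle A')$, and every Borel set can be approximated by finite unions of dyadic squares in the finite measure $A\mapsto E\,O_X(A)$. ∎

**Proof of Theorem 1.** (a) Put $p=q_Y(t_0)$ and choose $\eta>0$ with $2K2^K\eta<1$. By H1 we may assume that $U$ is open and that $E|q_Y(t)-p|\le\eta$ on $T_0\cap U$.

We construct sets $F_k\subset T_0\cap U$ of $2^k$ points, barriers $\varphi_k$ on $F_k$, and counts $N_k:F_k\to\{0,\dots,k\}$. The maximizer $\tau_k$ of $X-\varphi_k$ will be a.s. unique, and $Z_k=N_k(\tau_k)-kp$ will satisfy $EZ_k^2\le2k$. Start from $F_0=\{t_0\}$ and $\varphi_0=N_0=0$.

Suppose step $k<K$ is done. Keep each $t\in F_k$ with its barrier height and count. Add a partner $t'=t_r$ from H2, with
$$\varphi_{k+1}(t')=\varphi_k(t)+c_r,\qquad N_{k+1}(t')=N_k(t)+1.$$
Here $t_r$ and $c_r$ depend on $t$. For large $r$ all the points are distinct and lie in $U$. Order them so that each $t$ precedes its partner, and for now let $\tau_{k+1}$ be the first maximizer.

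The paths are continuous and $\tau_k$ is unique. So, with probability tending to one as $r\to\infty$, $\tau_{k+1}$ is $\tau_k$ or its partner. On this event $Z_{k+1}=Z_k+I_r-p$, where
$$I_r=\sum_{t\in F_k}1\{\tau_k=t\}\,1\{X(t_r)-X(t)>c_r\}.$$
By H2 and $|Z_k|\le K$,
$$\lim_rE[Z_k(I_r-p)]=\sum_{t\in F_k}E\big[Z_k1\{\tau_k=t\}(q_Y(t)-p)\big]\le K2^K\eta .$$
All the variables are bounded and $(I_r-p)^2\le1$. Hence $EZ_{k+1}^2<EZ_k^2+2$ for some large $r$.

To remove ties, add $si$ to the barrier at the $i$th point. For all but countably many $s>0$ the maximizer is a.s. unique, and it converges to the first maximizer as $s\downarrow0$. A small such $s$ preserves the strict inequality, which completes the induction. Take $F=F_K$, $\varphi=\varphi_K$ and $v=N_K/K$.

(b) Choose $\eta>0$ so that, with probability at least $1-\epsilon/4$, every nonzero $|q_k(t_0)-p|$ exceeds $5\eta$. Choose $K$ with $2/(K\eta^2)\le\epsilon/4$. By H1, choose $U$ so that for each $t\in T_0\cap U$ the following holds with probability at least $1-2^{-K}\epsilon/4$: all $|q_j(t)-q_j(t_0)|$ are at most $\eta$, and the equalities among the $q_j(t)$ are the same as at $t_0$. Apply (a) and set

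$$D_j=-\sum_{t\in F}e^{\beta(X(t)-\varphi(t))}\,|q_j(t,X(t))-v(t)| .$$

With probability at least $1-3\epsilon/4$, the preceding events hold for all $t\in F$ and $|v(\tau)-p|\le\eta$. On this event, $q_k(t_0)=p$ implies $D_k=D_Y$ term by term. If instead $q_k(t_0)\ne p$, then
$$\lim_{\beta\to\infty}e^{-\beta(X(\tau)-\varphi(\tau))}(D_Y-D_k)=|q_k(\tau)-v(\tau)|-|q_Y(\tau)-v(\tau)|>3\eta-2\eta.$$
A sufficiently large fixed $\beta$ gives the result. ∎

The next two proofs use a standard fact. Suppose $\xi_r$ are standard normal variables in the linear span of a Gaussian process, and their covariance with each coordinate of the process tends to zero. Then for every fixed random vector $V$,

$$(\xi_r,V)\Rightarrow(\xi,V),\qquad \xi\sim N(0,1)\text{ independent of }V. \tag{4}$$

This is clear when $V$ consists of finitely many coordinates. It extends by $L^1$ approximation and by conditioning on the process. We write $\bar\Phi(a)=P(\xi>a)$.

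**Proof of Theorem 2.** Let $\omega_l$ be the spectral measure of $e_l$. Splitting the spectral integral at frequency $H$ and using the Cauchy–Schwarz inequality gives
$$\frac{|\mathrm{Cov}(e_l(t+h)-e_l(t),e_l(u))|}{s_l(h)}\le\frac{Hh\,\omega_l(\mathbb R)}{s_l(h)}+\omega_l(\mathbb R\setminus[-H,H])^{1/2}.$$
Letting $h\downarrow0$ and then $H\to\infty$, we see that (4) applies to the normalized increments.

Fix $j\ne k$. Choose $h_r\downarrow0$ so that $s_k(h_r)/s_l(h_r)\to a_l\in[0,\infty]$ for every $l$, with $a_j\ne1=a_k$. The increments of $\mu_l$ are $o(s_l(h_r))$. Thus H1 and H2 hold on $T_0=[0,1)$ with $t_r=t+h_r$, $c_r=s_k(h_r)$ and the constants $q_l=\bar\Phi(a_l)$. Moreover $q_j\ne q_k$.

Add the scores of Theorem 1(b) over all pairs $j\ne k$. With probability arbitrarily close to one, $Y$ is the unique maximizer of the sum. Lemma 7 concludes the proof. ∎

For Theorem 3, call $(b,\sigma)$ *regular* if both functions are Borel and bounded and $\inf\sigma>0$. In dimension one, the martingale problem with regular coefficients has exactly one solution from each starting point $(t,x)$, and this solution depends measurably on $(t,x)$. See Stroock and Varadhan [17, Exercises 7.3.3 and 6.7.4, and Theorem 6.4.3].

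**Lemma 8.** *Let $Q$ be the law of the solution with regular coefficients $(b,\sigma)$. Let $\tilde Q$ be the law of a solution with locally bounded coefficients $(\tilde b,\tilde\sigma)$ and the same initial law. Let $G$ be the set of paths along which the two pairs of coefficients agree for almost every $t$. Then $\tilde Q(A\cap G)\le Q(A\cap G)$ for every Borel set $A$.*

**Proof of Lemma 8.** Under $\tilde Q$, let $\rho$ be the infimum of the times by which the path has spent positive time where the coefficients differ, with $\inf\emptyset=1$. This is a stopping time of the right-continuous filtration. Follow the path up to $\rho$, and continue with the solution for $(b,\sigma)$ started at $(\rho,X(\rho))$.

Let $\mathcal M$ be the process associated with a test function in the martingale problem for $(b,\sigma)$, evaluated on the new path. For $s<t$,
$$\mathcal M_t-\mathcal M_s=(\mathcal M_{t\wedge\rho}-\mathcal M_{s\wedge\rho})+(\mathcal M_{t\vee\rho}-\mathcal M_{s\vee\rho}).$$
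Both terms are orthogonal to bounded functions of the new path up to time $s$. For the first, which vanishes unless $\rho>s$, use optional stopping under $\tilde Q$. For the second, condition on $\rho$ and the stopped path. By uniqueness the new path has law $Q$. On $G$ it equals the original path. ∎

**Proof of Theorem 3.** By Lemma 7 it suffices to prove $L_S=L^*$. Both quantities are continuous in the law of $(X,Y)$ for the total variation distance.

*Step 1: regular coefficients.* Replace $x$ by its projection on $[-H,H]$ in $b_j$ and $\sigma_j$. By Lemma 8, this changes the law of $e_j$ by at most $P(\sup|e_j|>H)$ in total variation. So we may assume that the coefficients are regular.

*Step 2: the means.* Put $j$ and $k$ in the same group if $\mu_j-\mu_k$ is absolutely continuous with derivative in $L^2$. Choose one mean in each group, and let $\bar\mu_j$ be the one chosen in the group of $j$.

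For a step function $f$ with $\|f\|_2\le1$, the sum $I_f(x)=\int f\,dx$ is an additive score, and $E\,I_f(e_j)^2$ is bounded uniformly in $f$. By the Riesz representation theorem, $\sup_f|I_f(\mu_j-\mu_k)|$ is finite exactly when $j$ and $k$ are in the same group.

Choose one $f$ for each pair of groups, and let $I$ be the resulting vector of scores. The points $I(\bar\mu_j)$ of different groups can be made arbitrarily far apart, while $E|I(X)-I(\bar\mu_Y)|^2$ stays bounded. The additive scores
$$\langle I(X),I(\bar\mu_j)\rangle-\tfrac12|I(\bar\mu_j)|^2$$
are equal within each group. With probability close to one, they are strictly largest on the group of $Y$. We can add a large multiple of them to scores designed separately for each group. Since revealing the group cannot increase the Bayes error, it suffices to treat one group.

Within a group, subtract the chosen mean from the curves, which preserves additivity. With $\delta_j=\mu_j-\bar\mu_j$, class $j$ now has diffusion coefficient $\sigma_j(t,x-\delta_j(t))$ and drift $\delta_j'(t)+b_j(t,x-\delta_j(t))$. By Girsanov's theorem, truncating the term $\delta_j'\in L^2$ at a high level changes the law arbitrarily little in total variation. We may therefore assume that all means vanish and all coefficients are regular.

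*Step 3: the Bayes decisions.* Let $P^j$ be the law of class $j$, let $\nu_j$ be its initial law, and put $\bar\nu=\sum\pi_j\nu_j$. Let $Q^j$ be the law with coefficients $(0,\sigma_j)$ and initial law $\bar\nu$. Girsanov's theorem gives $\pi_jP^j=e^{\ell_j}Q^j$, where

$$\ell_j=\log\Big(\pi_j\frac{d\nu_j}{d\bar\nu}(X(0))\Big)+\int_T\frac{b_j}{\sigma_j^2}\,dX-\frac12\int_T\frac{b_j^2}{\sigma_j^2}\,dt. \tag{5}$$

Let $G_{jk}$ be the set of paths along which $\sigma_j=\sigma_k$ for almost every $t$. Applying Lemma 8 in both directions shows that $Q^j=Q^k$ on $G_{jk}$. On the complement they are mutually singular. Indeed, along a common subsequence of partitions, the quadratic variation on each $[0,t]$ with $t$ rational is a.s. $\int_0^t\sigma_j^2$ under $Q^j$ and $\int_0^t\sigma_k^2$ under $Q^k$.

Therefore, a.s. on $\{Y=j\}$, we have $\ell_j>-\infty$ and
$$\frac{P(Y=k\mid X)}{P(Y=j\mid X)}=1_{G_{jk}}(X)\,e^{\ell_k-\ell_j}.$$
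The Bayes decisions are thus the maximizers of $\ell_k$ over the random set $J=\{k:X\in G_{Yk}\}$, which contains $Y$.

*Step 4: the likelihoods.* For a smooth compactly supported $a(t,x)$, put $A(t,x)=\int_0^xa(t,y)\,dy$. Under $Q^k$, Itô's formula gives
$$\int_Ta\,dX=A(1,X(1))-A(0,X(0))-\int_T\big(\partial_tA+\tfrac12\sigma_k^2\partial_xa\big)(t,X(t))\,dt .$$
Such functions $a$ approximate $b_k/\sigma_k^2$ in $L^2$ of the mean occupation measure of $Q^k$. Use Itô's isometry and Remark 3, and truncate the first term of (5) from below. We obtain additive scores converging to $\ell_k$ in $Q^k$-probability, as variables in $[-\infty,\infty)$.

On $\{k\in J\}$ the law of $X$ is absolutely continuous with respect to $Q^k$. Given $\epsilon>0$, we can therefore fix additive scores $S_k$ such that, with probability at least $1-\epsilon$, every maximizer of $S_k$ over $J$ is a Bayes decision.

*Step 5: the set $J$.* Put $q_j(t,x)=\bar\Phi(1/\sigma_j(t,x))$, which is strictly increasing in $\sigma_j$, and let $\sigma(t)=\sigma_Y(t,X(t))$. The variables in H1, together with $\sigma(t)$, define a measurable map from $T$ into a separable $L^2$ space. By Lusin's theorem, this map is continuous on a compact set of measure arbitrarily close to one. Let $T_0$ be the set of density points of that compact set in $(0,1)$. Then H1 holds, and each $t\in T_0$ is the limit of points $t_r\in T_0$ with $t_r>t$.

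Since $\sigma$ is bounded, at each $t\in T_0$ we have $h^{-1}\int_t^{t+h}E|\sigma(s)-\sigma(t)|^2ds\to0$. Hence
$$\frac{X(t+h)-X(t)}{\sqrt h}-\sigma(t)\frac{W(t+h)-W(t)}{\sqrt h}\to0\quad\text{in }L^2 .$$
By (4), H2 holds with $c_r=\sqrt{t_r-t}$. Thus the conclusion of Theorem 1(b) holds at almost every $t_0\in T$.

Draw $N$ independent uniform times. If $k\in J$, then a.s. $q_k=q_Y$ at all of them. If $k\notin J$, equality fails at one of them with conditional probability tending to one as $N\to\infty$. By Fubini's theorem we can fix finitely many times at which Theorem 1(b) applies and such that, with probability at least $1-\epsilon/2$, $J$ is the set of $k$ with $q_k=q_Y$ at all of them. Add the corresponding scores, each constructed with a sufficiently small error probability. We obtain additive scores $D_k$ such that, with probability at least $1-\epsilon$,
$$D_k=D_Y\quad(k\in J),\qquad D_k<D_Y\quad(k\notin J).$$

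For a large constant $H$, every maximizer of $S_k+HD_k$ is then a Bayes decision with probability at least $1-3\epsilon$. Hence $L_S\le L^*+3\epsilon$. ∎

**Proof of Theorem 4.** The set $\mathcal G_r$ has at most $2^{2mr4^r}$ elements. By Hoeffding's inequality,
$$P\Big(L_n-\min_{\mathcal G_{r_n}}L>2\epsilon\Big)\le2^{1+2mr_n4^{r_n}}e^{-2n\epsilon^2}.$$
This is summable in $n$. Also $L_n\ge L_V$ and $\min_{\mathcal G_{r_n}}L\to L_V$. The last assertion follows from Theorems 2 and 3. ∎

The next proof uses a Lyapunov functional with negative powers. Functionals of the form $\int u^pv^{-q}$ are known in reaction–diffusion systems with unequal diffusivities; see Masuda and Takahashi [11].

**Proof of Theorem 5.** Absorb $\theta$ into the semigroup, so that the speeds are $\kappa=(1,1+h,1-h)$. Put
$$q=h^{-2}-1,\qquad p=2q+2,\qquad \alpha=(p,-q,-q),\qquad \Psi(u)=u_1^pu_2^{-q}u_3^{-q}.$$

*An algebraic inequality.* For $u\in(0,\infty)^3$, $d\in\mathbb R^3$ and $\xi_i=d_i/u_i$,
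$$\frac1{\Psi(u)}\sum_{i,j}\kappa_id_id_j\,\partial_{ij}\Psi(u)=\Big(\sum_i\kappa_i\alpha_i\xi_i\Big)\Big(\sum_i\alpha_i\xi_i\Big)-\sum_i\kappa_i\alpha_i\xi_i^2 .$$
With $a=\xi_1$, $y=\xi_2+\xi_3-2a$ and $z=\xi_2-\xi_3$, the right side equals
$$2a^2-2qay+q^2y^2+\tfrac q2(y^2+z^2)+q(q+1)hyz=2\Big(a-\frac{qy}2\Big)^2+\frac q2\Big(z+\frac yh\Big)^2\ge0 .$$
Integrating along a segment gives, for all $u,u'\in(0,\infty)^3$,

$$\sum_i\kappa_i(u_i'-u_i)\big(\partial_i\Psi(u')-\partial_i\Psi(u)\big)\ge0. \tag{6}$$

*Reductions.* Write $S=\sum_lf_l(X(t_l))$ with increasing times. By truncation we may assume that the $f_l$ are bounded. We may also replace $e$ by the stationary jump process with generator $\mathcal L=(R_\epsilon-I)/\epsilon$. Indeed, $e^{t\mathcal L}\to R_t$ strongly in $L^2(\nu)$ as $\epsilon\downarrow0$, by the spectral theorem. The characteristic function of $S$ is a matrix element of a finite product of these operators and of unitary multiplication operators. So the law of $S$ converges weakly at each speed.

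*Monotonicity.* Let $\psi$ have center $c$ and radius $r$. Let $s$ range over a circle of length $\Lambda$, so large that reduction modulo $\Lambda$ does not affect the event $s+S\in[c,c+r]$ for $0\le s\le r$. For $\delta>0$ and $i=1,2,3$, define
$$u_i(t,x,s)=\delta+P_{\kappa_i}\Big(s+\sum_{t_l\ge t}f_l(X(t_l))\in[c,c+r]\ \Big|\ X(t)=x\Big).$$
These functions take values in $[\delta,1+\delta]$. We follow $\iint\Psi(u)\,d\nu\,ds$ as $t$ decreases.

After the last observation time the three functions coincide. Since $p-2q=2$, the integral is then at most $(1+\delta)^2r+\delta^2\Lambda$. Crossing $t_l$ applies the same translation $s\mapsto s+f_l(x)$ to all three functions, which preserves the integral.

Between observation times, $-\partial_tu_i=\kappa_i\mathcal Lu_i$. By reversibility, for each $s$,
$$-\frac{d}{dt}\int\Psi(u)\,d\nu=-\frac1{2\epsilon}\iint\sum_i\kappa_i\big(u_i(x')-u_i(x)\big)\big(\partial_i\Psi(u(x'))-\partial_i\Psi(u(x))\big)\,\nu(dx)R_\epsilon(x,dx').$$
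This is nonpositive by (6). So the same upper bound holds at $t=0$.

At $t=0$, the integral of $u_i$ over $x$ and $0\le s\le r$ equals $r(\delta+E_{\kappa_i}\psi(S))$. On this domain apply Hölder's inequality to $u_1=\Psi(u)^{1/p}u_2^{q/p}u_3^{q/p}\cdot1$, noting that $2/p+2q/p=1$. Letting $\delta\downarrow0$ gives
$$rE_1\psi(S)\le r^{2/p}\big(rE_{1+h}\psi(S)\big)^{q/p}\big(rE_{1-h}\psi(S)\big)^{q/p}.$$
This is (3), because $q/p=(1-h^2)/2$.

Finally, $S_n\to c$ in probability exactly when $E\psi(S_n)\to1$ for every tent centered at $c$. By (3), this property passes from a speed $\theta$ to all speeds in $(0,2\theta)$, and by iteration to all speeds. ∎

**Proof of Theorem 6.** (a) Let $\theta=(\theta_1+\theta_2)/2$ and $h=|\theta_1-\theta_2|/(\theta_1+\theta_2)$, so that $\gamma=2h^2/(1-h^2)$. Suppose the rule chooses class 2 when $S>0$, where $S$ is an integer-valued additive score and both $S$ and $1-S$ are at most $2^{K-1}$.

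Let $\psi_i$ be the tent with center and radius $2^i$. For integers $y\le2^{K-1}$,
$$1\{y>0\}\le\sum_{i=0}^{K-1}\psi_i(y)\le2\cdot1\{y>0\}.$$
Summing (3) and using Hölder's inequality gives
$$P_\theta(S>0)\le2K^{h^2}\big[P_{\theta_1}(S>0)\,P_{\theta_2}(S>0)\big]^{(1-h^2)/2}.$$
The same holds for $1-S$. One of the two decisions has probability at least $1/2$ at speed $\theta$. That decision therefore has probability at least
$$(4K^{h^2})^{-2/(1-h^2)}=(4K)^{-\gamma}/16$$
in both classes. The error is thus at least $(4K)^{-\gamma}/32$.

For a simple majority we can take $K=1+\lceil\log_2M\rceil$. For a weighted vote we use the classical reduction to integer weights (Muroga [14]). For each $z\in\{0,1\}^M$, require $w_0+\sum w_iz_i\ge1$ or $w_0+\sum w_iz_i\le0$, according to the decision. These constraints define a nonempty polyhedron containing no line, so it has a vertex. Cramer's rule then gives integer weights of modulus at most $(M+1)!$. Hence $S$ and $1-S$ are at most $(M+2)!$, and we can take $K=(M+2)^2$.

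(b) Constants in this part depend only on $\Theta$. At speed $\theta$, put $\sigma^2=2\theta$. Take as reference the law of $X(0)+\sigma W$, with $X(0)\sim N(0,2)$ independent of $W$. By Girsanov's theorem and Itô's formula, $P_\theta$ has density
$$\sqrt2\exp\Big(\frac\theta2-\frac{X(1)^2}4-\frac\theta4\int_TX^2dt\Big)\le C .$$
It suffices to bound errors under the reference laws, which we extend to $[0,2]$. Let $B$ be an independent standard Brownian motion, which will serve as the barrier. Put $\Delta=X-B$, and let $\tau$ be its maximizer on $T$.

*The rule.* For an integer $N\ge2$ set
$$r=N^{-1/5},\qquad a=N^{-4/25},\qquad b=N^{-2/25},\qquad \ell=\log(b/a),$$
$$G(f,t)=\frac1\ell\int_a^b\big(f(t+u)-f(t)\big)u^{-3/2}\,du .$$
Let $\chi=\sqrt{8/\pi}$, $v_j=\chi/\sqrt{1+2\theta_j}$ and $d=|v_1-v_2|$. Then $c\sqrt\gamma\le d\le C$.

Use the voters $1\{X(t)\ge B(t)+z\}$, where $t\in T$ and $z\in[-N,N]$ are multiples of $1/N$. There are $M'\le6N^3$ of them. Rank them by decreasing $z$, breaking ties in a fixed way. Label a voter at time $t$ with the class $j$ for which $v_j$ is nearest to $G(B,t)$. The rule returns the label of the first voter that equals 1, or class 1 if there is none.

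This is a decision list in the sense of Rivest [16]. It is the weighted vote with $w_0=0$ and weight $\pm2^{M'-i}$ for the $i$th voter, the sign being positive for label 2. It is also a simple majority of at most $2^{M'+1}$ voters. To see this, replace a voter $V$ of weight $w>0$ by $w$ copies of $V$ and $w$ copies of the constant 1. Replace a voter $V$ of weight $-w$ by $w$ copies of $1-V$ and $w$ copies of the constant 0.

*The deciding time.* Brownian Hölder norms of order $9/20$ have all moments. So, outside an event of probability at most $C/N$, we have $\sup|\Delta|\le N$, and both $\Delta$ and $B$ change by at most $|s-t|^{2/5}$ whenever $|s-t|\le r$. The time $\hat\tau$ of the deciding voter then satisfies
$$\Delta(\hat\tau)\ge\Delta(\tau)-2N^{-2/5}.$$

If $|\hat\tau-\tau|>r$, some interval $[kr/2,(k+1)r/2]$ lies between these two times. The maxima of $\Delta$ on the two sides of this interval in $T$ then differ by at most $2N^{-2/5}$. For fixed $k$, their difference is the increment across the interval plus an independent variable, so its density is at most $Cr^{-1/2}$. Summing over $k$ bounds the probability by $CN^{-2/5}r^{-3/2}=CN^{-1/10}$. Outside these exceptional events,

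$$|G(B,\hat\tau)-G(B,\tau)|\le4r^{2/5}a^{-1/2}/\ell=4/\ell. \tag{7}$$

*The barrier at the maximum.* The processes
$$D=\frac{\sigma W-B}{\sqrt{1+\sigma^2}},\qquad D'=\frac{W+\sigma B}{\sqrt{1+\sigma^2}}$$
are independent standard Brownian motions, and $\tau$ is the maximizer of $D$. Moreover,

$$G(B,\tau)=\frac{-G(D,\tau)+\sigma G(D',\tau)}{\sqrt{1+\sigma^2}}. \tag{8}$$

By the arcsine law, $P(\tau>1-b)\le C\sqrt b$. Given $\tau$, the process
$$u\mapsto\frac{D(\tau)-D(\tau+(1-\tau)u)}{\sqrt{1-\tau}},\qquad0\le u\le1,$$
is a Brownian meander (Denisov [5]). The meander has density $\sqrt{\pi/2}\,/|\mathbf W(1)|$ with respect to the law of $|\mathbf W|$, where $\mathbf W$ is a three-dimensional Brownian motion (Imhof [8]). This density is square integrable.

Whenever $\log(b'/a')=\ell$, the variable $\ell^{-1}\int_{a'}^{b'}|\mathbf W(u)|u^{-3/2}du$ has mean $\chi$. Its Lipschitz constant in the Cameron–Martin norm is at most $2/\sqrt\ell$. Indeed, the Cauchy–Schwarz and Hardy inequalities give $\int_{a'}^{b'}|f(u)|u^{-3/2}du\le2\sqrt\ell\,\|f'\|_2$ when $f(0)=0$. By Gaussian concentration, this variable differs from $\chi$ by more than $y$ with probability at most $2e^{-y^2\ell/8}$.

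On $\{\tau\le1-b\}$, take $a'=a/(1-\tau)$ and $b'=b/(1-\tau)$, and apply the Cauchy–Schwarz inequality to Imhof's density. This gives
$$P(|G(D,\tau)+\chi|>y)\le C\sqrt b+Ce^{-y^2\ell/16}.$$
By independence and the same Lipschitz bound, $P(|G(D',\tau)|>y)\le2e^{-y^2\ell/8}$.

*Conclusion.* Take $y=d/8$ and suppose $d\ell>16$. Outside the exceptional events, (7) and (8) show that in class $j$
$$|G(B,\hat\tau)-v_j|\le2y+4/\ell<d/2,$$
so the decision is correct. The error, averaged over $B$ and the two classes, is at most
$$C\big(N^{-1/25}+e^{-d^2\ell/1024}\big)\le CN^{-c\gamma}.$$
If $d\ell\le16$, then $\gamma\log N\le C$ and the final bound is trivial. Some fixed realization of $B$ does at least as well as the average.

For $\epsilon_M$, take the largest $N$ with $6N^3\le M$. For $\bar\epsilon_M$, take the largest $N$ with $2^{6N^3+1}\le M$. Enlarging $C$ covers small $M$. ∎
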